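# The Worst-Case Gap to the Cutset Bound in the Multi-Antenna $N$-Relay Gaussian Diamond Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Gaussian diamond network in which a source with $n_s$ antennas reaches a destination with $n_d$ antennas through $N$ single-antenna relays. Chern and Özgür showed that for fixed $n_s,n_d$ the capacity is within $(n_s+n_d)\log N+O(1)$ of the cutset bound, whatever the channel gains. For $n_s=n_d=1$, Li and Kim later halved this gap.

We show that the leading term cannot be improved once the source has two antennas. For all fixed $n_s\ge2$ and $n_d\ge1$, the largest gap between capacity and the cutset bound over all channel gains is $(n_s+n_d)\log N+O(\log\log N)$. With two source antennas and $n_d$ a suitable constant fraction of $N$, the gap can be linear in $N$. With one source antenna it is at most $\log N$ for every $n_d$. Our converses hold for arbitrary codes. The examples use gains that grow at least exponentially with $N$.

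## I. Introduction

Consider a wireless network in which relays carry a message from one source to one destination. Its capacity is rarely known, and the usual benchmark is the cutset bound. Quantization at the relays achieves this bound up to a gap that is independent of the gains and linear in the number of nodes [2], [3]. Chern and Özgür [1] showed that the diamond topology does much better. With $N$ single-antenna relays, both partial decode-and-forward and coarsely quantized noisy network coding have a gap of at most $(n_s+n_d)\log N+O(1)$.

The two terms have separate origins. The cutset bound lets the relays on the destination side of a cut combine their observations, which gives a power gain of up to $N$ per source antenna. It also lets the relays on the source side beamform, which gives up to $N$ per destination antenna. The guarantees of [1] give up both gains. For a single-antenna source, Li and Kim [4] recovered the beamforming gain by giving the relays nested messages. It is then natural to ask how much can be recovered in general, by any strategy.

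In this paper, we show that for $n_s\ge2$ there are networks in which both gains are lost, up to $O(\log\log N)$. The strategies of [1] therefore have the best possible worst-case gap to first order.

To rule out beamforming, we let one source antenna mask the other, with a different block of digits at each relay. The masks can be removed across a cut, but they prevent the relays from agreeing on a useful signal.

We next rule out combining. The difficulty is that the multiple access channel adds the relays' signals for free, as amplify-and-forward exploits. We stack many groups of relays at very different power levels, so that some group must forward a sum that contains almost no relay noise. An inverse theorem then shows that such a sum provides almost no combining gain.

Section II gives the model and Section III states the results. Section IV treats beamforming, Section V proves the main theorem, and Section VI treats a single source antenna. The appendix proves the bound on combining.

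### A. Related Work on the Diamond Network

The network is due to Schein and Gallager [5]. A logarithmic gap for single antennas was also obtained in [6], and a constant gap for symmetric networks in [7]. For general topologies the gap can be linear in the number of nodes [8], [9], and the same holds for every computable estimate of capacity [10]. Those results do not determine the gap of diamond networks with a fixed number of antennas. Bounds below the cutset bound are known for two-relay diamonds with an orthogonal second hop [11], [12] or first hop [13], [14].

Several of our tools come from earlier work. The masks imitate the independent interferences of "carbon copying onto dirty paper" [15]. Limiting correlation through a noisy copy of the received sum is the method of [13], [14], which goes back to Ozarow. Reverse hypercontractivity was applied to relays by Liu and Özgür [16], and our Lemma A.1 is a variant of their argument. Lemma A.2 is a Euclidean statement in the spirit of the entropic Freiman–Ruzsa theorems of [17], [18], and uses the rotation device of [19]. We do not use the results of these last three papers.

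## II. Model

Relay $i\in\{1,\dots,N\}$ receives $Y_i$ and transmits $V_i$. The source transmits $X$ and the destination receives $Y$, where
$$Y_i=h_{is}^{\top}X+Z_i,\qquad Y=\sum_{i=1}^N h_{id}V_i+Z .$$
The gains $h_{is}\in\mathbb C^{n_s}$ and $h_{id}\in\mathbb C^{n_d}$ are fixed and known everywhere. The noise components are independent $\mathcal{CN}(0,1)$, and each node has average power at most 1. As in [1], a code of blocklength $T$ maps a uniform message $W$ to a source codeword, and each relay applies an arbitrary map $f_i$ to its received block. We write $C$ for the capacity. The cutset bound is
$$\overline C=\sup_{X,V_1,\dots,V_N}\ \min_{\Lambda\subseteq\{1,\dots,N\}} I(X,V_\Lambda;Y,Y_{\overline\Lambda}\mid V_{\overline\Lambda}).\tag{1}$$
Let $\Delta(N;n_s,n_d)$ be the supremum of $\overline C-C$ over all gains. It is nondecreasing in each argument, since gains may be zero. Logarithms are natural.

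### A. Conventions for the Converses

Our examples have real gains. After separating real and imaginary parts and rescaling, each antenna carries a vector in $\mathbb R^{2T}$ and the noises are standard Gaussian. We write $X_u$ for the vector sent on source antenna $u$, and
$$\langle A,B\rangle=\frac{\mathbf E[A^\top B]}{2T},\qquad \|A\|^2=\langle A,A\rangle,\qquad \operatorname{mmse}(A|F)=\|A-\mathbf E[A|F]\|^2 .$$
Thus $\|X_u\|,\|V_i\|\le1$.

Dimensions, traces and log-determinants on $\mathbb R^{2T}$ are divided by $2T$. Entropies and mutual informations are divided by $T$, and $h$ is shifted to vanish on standard Gaussian vectors. Each occurrence of the plain letter $G$ denotes a new, independent standard Gaussian vector.

By Fano's inequality, it suffices to bound $I(W;Y)$ for every code. We may take the relay maps to be bounded, since setting very large outputs to zero changes the error probability arbitrarily little.

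For $A\in\mathbb R^{2T}$, the Gaussian maximum entropy bound gives
$$h(A)\le\log\|A\|^2,\qquad I(A;A+\sigma G|F)\le\log\big(1+\operatorname{mmse}(A|F)/\sigma^2\big).\tag{2}$$
If $\mu$ and $K\succ0$ are functions of $F$, comparison with the density of $\mathcal N(\mu,I+K)$ gives
$$I(A;A+G|F)\le \mathbf E\log\det(I+K)+\|K^{-1/2}(A-\mu)\|^2.\tag{3}$$
The I-MMSE formula [20] reads
$$I(A;\sqrt\gamma A+G|F)=\int_0^\gamma\operatorname{mmse}(A\mid\sqrt tA+G,F)\,dt.\tag{4}$$
Finally, if $U$ and $F'$ are independent given $(A,F)$, then
$$I(A;U|F,F')\le I(A;U|F).\tag{5}$$

## III. Main Result

**Theorem III.1.** *Fix $n_s\ge2$ and $n_d\ge1$. As $N\to\infty$,*
$$(n_s+n_d)\log N-O(\log\log N)\ \le\ \Delta(N;n_s,n_d)\ \le\ (n_s+n_d)\log N+n_s\log n_s .$$
*The implied constant depends only on $n_s$ and $n_d$.*

The upper bound is the partial decode-and-forward gap $G_2$ of [1, Section III], evaluated for single-antenna relays. Our contribution is the lower bound. The next theorem allows $n_d$ to grow.

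**Theorem III.2.** *If $n_s\ge2$ and $n=\lfloor (N-1)/n_d\rfloor\ge3$, then*
$$\Delta(N;n_s,n_d)\ge n_d(\log n-\log\log n-9).$$

**Remark III.3.** Taking $n$ to be a large constant gives a gap linear in $N$, with only two hops and two source antennas.

For comparison, we record what happens with one source antenna. The upper bound uses the scheme of [4].

**Theorem III.4.** *Uniformly in $n_d$,*
$$\log N-O(\log\log N)\le\Delta(N;1,n_d)\le\log N .$$

## IV. Loss of the Beamforming Gain

The sum of $n$ unit-power signals has power of order $n$ without beamforming and $n^2$ with it. The following lemma shows that masked relays convey little above the first level, unless the source wastes much of its first antenna.

**Lemma IV.1.** *Let $m=nn_d$, $q\ge\max(m,2)$, $A_1\ge q^{4m}$ and $0<\beta^2\le qA_2$. Suppose that relay $i\in\{1,\dots,m\}$ observes*
$$Y_i=q^{2i}X_1+\beta X_2+Z_i .$$
*Divide these relays into $n_d$ groups of size $n$, and let $S$ stack the $n_d$ group sums of their outputs. Put $X_u'=X_u+G/\sqrt{A_u}$ for $u=1,2$. If $I(W;X_1'|X_2')\ge\log A_1-D$ with $D\ge0$, then*
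$$I(S;S+\sqrt nG\mid X_1',X_2')\le n_d\log\Big(1+\frac{D+4\log q+6}{n_d}\Big)+3n_d .$$

*Proof.* Write $X'=(X_1',X_2')$ and $D'=D+4\log q+6+n_d$. Since $\sum_i q^{4i-2}\le A_1$, we can regard $X_1'$ as the maximal-ratio combination of
$$M_i=q^{2i-1}X_1+G,\qquad 1\le i\le m,$$
and one further observation of $X_1$. Given $X_1'$, the $M_i$ are independent of the other variables.

Fix $\gamma>0$. Let $G_0$ be an independent standard Gaussian vector, and put
$$\hat G=\mathbf E[G_0\mid\sqrt\gamma S+G_0,X'],\qquad \xi=\hat G+G .$$
We first claim that
$$\sum_{i=1}^m I(\xi;Y_i|M_i,X_2')\le D'.\tag{6}$$

Let $O=(O_1,\dots,O_{2m})=(M_1,Y_1,\dots,M_m,Y_m)$. Let $X_2''=X_2+G/(\beta\sqrt m)$ and $\Theta=(X_2',X_2'',\xi)$. Each of
$$M_1,\qquad Y_i-qM_i-\beta X_2',\qquad M_{i+1}-q(Y_i-\beta X_2'')$$
has squared norm at most $q^2(1+2/m)$. So $h^*=\log q^2+2/m$ bounds every $h(Y_i|M_i,X_2')$ and every $h(O_j|O_{<j},\Theta)$. The left side of (6) is therefore at most
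$$\sum_{j=1}^{2m}\big(h^*-h(O_j|O_{<j},\Theta)\big)=\log q^{4m}+4-h(O|\Theta).$$
By (2) and $\|\hat G\|^2\le n_d$,
$$h(O|\Theta)\ge h(O|X_2')-\log(1+mq)-n_d .$$
Since $h(O|W,X_2')=0$ and $\operatorname{mmse}(X_1|M_m)\le q^{2-4m}$, we also have
$$h(O|X_2')\ge I(W;M_m|X_2')\ge I(W;X_1'|X_2')-\log(1+A_1q^{2-4m})\ge\log q^{4m}-D-\log(2q^2).$$
Together these prove (6).

By Jensen's inequality, $\mathbf E[e^{\theta^\top\xi}|X']\le e^{|\theta|^2}$ for all $\theta$. The same then holds given $(M_i,X_2')$. The variational formula for relative entropy gives
$$\|\mathbf E[\xi|Y_i,M_i,X_2']\|^2\le2I(\xi;Y_i|M_i,X_2').\tag{7}$$
Let $\phi(\gamma)=\operatorname{mmse}(S\mid\sqrt\gamma S+G_0,X')$. The estimation error is $(\hat G-G_0)/\sqrt\gamma$, so $\sqrt\gamma\,\phi(\gamma)=\langle S,\xi\rangle$. The $i$th summand of $S$ is a function of $Y_i$ with norm at most 1. Cauchy–Schwarz, (6) and (7) now give
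$$\phi(\gamma)\le\sqrt{2mD'/\gamma}.$$
Also $\phi(\gamma)\le n_d/\gamma$. Use the first bound below $\gamma_0=n_d/(nD')$ and the second on $[\gamma_0,1/n]$. By (4), the mutual information is at most $2\sqrt2\,n_d+n_d\log(D'/n_d)$. ∎

### A. Proof of Theorem III.2

Put $m=nn_d$, $q=n^{n_d}$ and $A=q^{4m}$. Take the relays of Lemma IV.1 with $\beta=\sqrt q$, and connect group $v$ to destination antenna $v$ with gain $1/\sqrt n$. Add a relay 0 that observes $Y_0=\sqrt AX_1+Z_0$ and reaches antenna 1 with gain $\sqrt{Aq}$.

In (1), use independent Gaussian source inputs of power $1/2$. Let the members of each group send one common Gaussian symbol, with different groups, relay 0 and the source independent. There are three kinds of cut.

- If $0\in\Lambda$, the value is at least $\log(Aq)$.
- If relay 0 and another relay are outside $\Lambda$, their channel matrix is triangular with squared determinant $Aq$. The value is at least $\log(Aq/4)$.
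- If only relay 0 is outside $\Lambda$, the value is at least $\log(A/2)+n_d\log n=\log(Aq/2)$.

Thus $\overline C\ge\log(Aq/4)$.

For the converse, take $X_1'=Y_0/\sqrt A$ and $X_2'=X_2+G$. The output of relay 0 is a function of $X_1'$, so
$$I(W;Y)\le\log2+I(W;X_1'|X_2')+I(S;S+\sqrt nZ\mid X_1',X_2').$$
We may assume $I(W;Y)\ge\log A$. The last term is at most $n_d\log(n+1)$, so Lemma IV.1 applies with $D=3\log q$. Hence
$$C\le\log(4A)+n_d\log(14\log n)+3n_d .$$
Subtracting proves the theorem, since $\log 14+3+\log16<9$. ∎

## V. Loss of Both Gains

Let $\ell=\lceil\log n\rceil$. The next lemma, proved in the appendix, concerns $n$ relays that observe the same signal. If their sum is nearly determined by that signal, then it adds little to a single observation with power gain $\ell^4$.

**Lemma V.1.** *Fix $\kappa>0$, and let $n$ be sufficiently large in terms of $\kappa$ alone. Let $X\in\mathbb R^{2T}$ take finitely many values. Let $V_i=f_i(X+Z_i)$, $1\le i\le n$, be bounded, with $\sum_i\|V_i\|^2\le1$, and put $S=\sum_iV_i$. If*
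$$I(S;S+e^{-n}G\mid X)\le\ell^{-23},$$
*then*
$$I(X;S+n^{-\kappa}G\mid X+\ell^{-2}G)\le1 .$$

We now prove Theorem III.1. Throughout, $n$ is large and constants may depend on $n_s$ and $n_d$.

### A. The Network

Put
$$L=\ell^{25},\qquad m=nn_d,\qquad q=n^{n_s+n_d},\qquad r=q^{5m}.$$
For $1\le k\le L$, let $a_k=r^{n_dk}$ and $b_k=r^{n_s(L+1-k)}$. Then
$$C_0=n_s\log a_k+n_d\log b_k$$
does not depend on $k$. Set $a_{L+1}=b_0=qe^{C_0}$.

There are three types of relay, indexed by a level $k$. Below, $u$ ranges over source antennas and $v$ over destination antennas. All unlisted gains are zero.

| Type | Relays at level $k$ | Observation before noise | Gain to the destination |
|---|---|---|---|
| Backbone, $1\le k\le L+1$ | one for each $(u,v)$ | $\sqrt{a_k}X_u$ | $\sqrt{b_{k-1}}$ to antenna $v$ |
| Listener, $1\le k\le L$ | $n$ for each $u$ | $\sqrt{a_k}X_u$ | $\sqrt{qb_k}$ to antenna 1 |
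| Talker, $1\le k\le L$ | $n$ for each $v$, jointly numbered $i=1,\dots,m$ | $q^{2i}X_1+\sqrt{qa_k}X_2$ | $\sqrt{b_k/n}$ to antenna $v$ |

The network has $O(n\ell^{25})$ relays. Given $N$, we can therefore choose $n$ with $\log n=\log N-O(\log\log N)$.

### B. The Cutset Bound

Use independent Gaussian inputs at full power, with power $1/n_s$ per source antenna, except that talkers with the same $k$ and $v$ send the same symbol. We show that
$$\overline C\ge C_0+\log q-n_s\log n_s.\tag{8}$$
A cut has value $I(X;Y_{\overline\Lambda})+I(V_\Lambda;Y|V_{\overline\Lambda})$. We bound each term from below by retaining only some of the relays on its side.

If $\Lambda$ contains a backbone relay of level 1, or omits one of level $L+1$, that relay alone gives the required value.

Otherwise, let $k_u\in[1,L]$ be the highest level of a backbone relay outside $\Lambda$ that observes antenna $u$, and put $k=\min_uk_u$. Every source antenna is then heard outside $\Lambda$ with squared gain at least $a_k$. For a minimizing $u$, the backbone relays $(u,v)$ of level $k+1$ all lie in $\Lambda$, and they reach every destination antenna with squared gain $b_k$. These relays give a value of at least $C_0-n_s\log n_s$. A further $\log q$ is available in each of the following cases.

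- Some listener of level $k$ lies in $\Lambda$. Use it for destination antenna 1.
- Some talker of level $k$ lies outside $\Lambda$. Use it for source antenna 2. The channel matrix remains triangular.
- Neither happens. Then the listeners and talkers of level $k$ give a power gain of $n$ on all $n_s+n_d$ antennas.

This proves (8).

### C. The Converse

Fix a code. We may assume $I(W;Y)\ge C_0$.

For $1\le k\le L$, let $\tilde Y_k$ be the destination noise plus the contributions of the listeners and talkers of levels $\ge k$ and the backbone relays of levels $>k$. Let $F_k$ consist of the observations of all other relays, together with
$$X'=X+G/\sqrt{A_k},\qquad A_k=\ell^4a_k .$$
Then $Y-\tilde Y_k$ is a function of $F_k$, and $\tilde Y_k$ is independent of $F_k$ given $W$.

Apart from the $n_sn_d$ backbone relays of level $k$, the relays in $F_k$ have squared source gain at most $2q^{4m}a_k/r$. So (2) gives
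$$I(W;F_k)\le I(W;X')+1\le n_s\log(1+A_k)+1.\tag{9}$$
Since $\|\tilde Y_k\|^2\le n^{O(1)}b_k$,
$$C_0\le I(W;Y)\le I(W;X')+n_d\log b_k-h(\tilde Y_k|W)+O(\ell).$$
Here $h(\tilde Y_k|W)\ge0$, and each source antenna contributes at most $\log(1+A_k)$ to $I(W;X')$. It follows that for every $k$,
$$h(\tilde Y_k|W)=O(\ell),\qquad I(W;X_1'|X_2')\ge\log A_k-O(\ell).\tag{10}$$

*Choice of a level.* Given $W$, the relay outputs are independent. Hence $h(\tilde Y_k|W)$ is nonincreasing in $k$, and by (10) some $k<L$ satisfies
$$h(\tilde Y_k|W)-h(\tilde Y_{k+1}|W)=O(\ell^{-24}).$$
Fix this $k$. Let $S_u$ be the signal received from its listeners for antenna $u$, and let $S_0$ be the signal received from its talkers. Put $S_u'=S_u+\sqrt{b_k}G$ for $0\le u\le n_s$.

*The listeners.* Let $u\ge1$, and let $B$ be the component of $\tilde Y_{k+1}$ on antenna 1. By conditional independence and data processing,
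$$I(S_u;S_u+B|W)\le h(\tilde Y_k|W)-h(\tilde Y_{k+1}|W).$$
Put $\sigma^2=e^{-2n}nqb_k$. Since $\|B\|^2\le n^{O(1)}b_k/r$ and $r\ge e^{5n}$, the chain rule and (2) give
$$I(S_u;S_u+\sigma G|W)\le I(S_u;S_u+B|W)+\|B\|^2/\sigma^2\le\ell^{-23}.$$
Apply Lemma V.1 to the signal $\sqrt{a_k}X_u$ and the sum $S_u/\sqrt{nqb_k}$, with $n^{2\kappa}=nq$. This yields
$$I(W;S_u'|X_u')\le1.\tag{11}$$

*The talkers.* By (10), Lemma IV.1 applies with $A_1=A_2=\ell^4a_k$ and $D=O(\ell)$. It gives
$$I(S_0;S_0'|X_1',X_2')\le n_d\log\ell+O(1).\tag{12}$$

*The total rate.* Reveal $F_k$, then $S_1',\dots,S_{n_s}'$, and then $S_0'$ to the destination. These determine $Y$ to mean square error $O(b_k)$, so $Y$ adds at most $n_d\log b_k+O(1)$ information about $W$. By (5), (9), (11) and (12),
$$I(W;Y)\le C_0+(4n_s+n_d)\log\ell+O(1).\tag{13}$$
Comparing (8) and (13) completes the proof of Theorem III.1. ∎

### D. Discussion

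The hypothesis of Lemma V.1 is essential. Listeners that amplify and forward obtain the full combining gain, but their forwarded noise covers the levels below them. By (10), all levels together can afford only $O(\log n)$ of such noise entropy.

Listeners can instead add quantized observations on a small subspace. The sum then has little conditional entropy, even though the individual conditional entropies may add up to nearly $n$ times as much. For this reason we cannot simply bound each relay separately. The appendix shows that, after a small amount of conditioning, such subspaces are the only obstacle.

## V-I. A Single Source Antenna

We prove Theorem III.4. For the lower bound, take $n_s=n_d=1$ in Section V and omit the talkers. The cutset argument gives $\overline C\ge C_0+\log n$, and (13) holds without the step for the talkers.

For the upper bound we follow Li and Kim [4]. Order the relays by decreasing $|h_{is}|$ and fix an input law in (1). For $0\le k\le N$, put
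$$t_k=\log\Big(1+\frac1N\sum_{i>k}|h_{is}|^2\Big),\qquad \varphi_k=I(V_1,\dots,V_k;Y\mid V_{k+1},\dots,V_N).$$
The cut $\{1,\dots,k\}$ has value at most $t_k+\varphi_k+\log N$. It therefore suffices to achieve $R=\min_k(t_k+\varphi_k)$.

By [1, Section V], the broadcast capacity region contains the polymatroid with rank function $B\mapsto\log(1+N^{-1}\sum_{i\in B}|h_{is}|^2)$. In particular, it contains the vertex $(t_{i-1}-t_i)_i$. The channel is degraded, so under superposition coding each relay also decodes the messages of all weaker relays. Thus relay $k+1$ can be given an initial part of the message of rate $\min(R,t_k)$.

The relays use superposition codebooks drawn from the chosen input law, starting with relay $N$. Joint decoding requires that, for each $k$, the part known only to relays $1,\dots,k$ have rate at most $\varphi_k$, up to an arbitrarily small backoff. That rate is $R-\min(R,t_k)\le\varphi_k$. ∎

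## VII. Conclusion

For fixed antenna numbers, the coefficient of $\log N$ in the worst-case gap to the cutset bound is 1 when $n_s=1$ and $n_s+n_d$ when $n_s\ge2$. In the second case, the approximation of Chern and Özgür is optimal to first order. The result is asymptotic, and we have not optimized the large constant in the $\log\log N$ term. The true second-order term, and the worst-case gap when the gains are polynomial in $N$, are not determined here.

## Appendix: Proof of Lemma V.1

We need two auxiliary results. The first bounds what one relay can add to a better observation of its input signal.

### A. A Consequence of Reverse Hypercontractivity

**Lemma A.1.** *Let $X$ take finitely many values. Let $Y=X+G$ and $X'=X+\sqrt sG$, where $0<s<1$. Let $U$ be a bounded function of $Y$ plus independent nondegenerate Gaussian noise. Then*
$$I(X;U|X')\le\frac{s}{1-s}\,I(Y;U|X).$$

*Proof.* Borell's inequality [21] states that for $f>0$ and independent standard Gaussian vectors $G_1,G_2$,
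$$\mathbf E_{G_1}\log\mathbf E_{G_2}f(\sqrt sG_1+\sqrt{1-s}\,G_2)\ge\frac1{1-s}\log\mathbf Ef(G_1)^{1-s}.$$
Let $p(u|y)$ be the density of $U$ given $Y$, and let $\bar p(u|x)$ be its density given $X$. Apply the inequality to $f(z)=p(u|x+z)$. By Bayes' rule and Jensen's inequality,
$$\log\mathbf Ef(G_1)^{1-s}\ge\log\bar p(u|x)-s\,\mathbf E[\log p(u|Y)\mid X=x,U=u].$$
Now bound $h(U|X')$ by the cross-entropy with the density $\mathbf E_{G_2}\,p(u|X'+\sqrt{1-s}\,G_2)$. We obtain
$$(1-s)h(U|X')\le h(U|X)-s\,h(U|Y),$$
which rearranges to the claim. ∎

### B. An Inverse Theorem for Random Linear Combinations

For $V=(V_1,\dots,V_n)$ and an independent $g\sim\mathcal N(0,I_n)$, write $g\cdot V=\sum_ig_iV_i$. Let $P_H$ denote the orthogonal projection onto a subspace $H$.

**Lemma A.2.** *Let $n$ exceed an absolute constant, and let $V_1,\dots,V_n$ be bounded random vectors with $\sum_i\|V_i\|^2\le1$. Suppose that*
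$$I(V;g\cdot V+\sigma G\mid g,X)\le c,$$
*where $0<c\le1$ and $0<\sigma<1/2$. Then there are a random variable $\Omega$ that includes $X$, and a subspace $H$ determined by $\Omega$, such that*
$$I(V;\Omega|X)+\mathbf E\dim H=O\big(c\,\ell^9\log(1/\sigma)\big),\qquad \sum_i\operatorname{mmse}(P_{H^\perp}V_i|\Omega)\le400\sigma^2 .$$

*Proof.* We maintain side information $F$ and a subspace $H$ determined by it, starting from $F=X$ and $H=\{0\}$. Put
$$\tilde V_i=P_{H^\perp}(V_i-\mathbf E[V_i|F]),\qquad v=\sum_i\|\tilde V_i\|^2 .$$
Suppose $v>400\sigma^2$. We show that $v$ can be reduced by a factor $1-1/(300\ell^2)$, at a cost of $O(c\ell^7)$ in information and expected dimension. Repeating this $O(\ell^2\log(1/\sigma))$ times proves the lemma.

Call $(g,\,g\cdot\tilde V+\sqrt\tau G)$, with a new $g$, a *measurement at noise $\tau$*. If $\tau\ge\sigma^2$, it can be simulated from $F$ and $(g,g\cdot V+\sigma G)$. By (5), it carries information at most $c$ given $F$ and earlier measurements.

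Let $F_j$ be $F$ together with $j$ measurements at noise $\sigma^2$, and put
$$\psi_j(\tau)=\operatorname{mmse}(g\cdot\tilde V\mid F_j,\ g,\ g\cdot\tilde V+\sqrt\tau G).$$
This is nondecreasing in $\tau$ and nonincreasing in $j$. By (4), it is at most $\min(v,c\tau)$ for $\tau\ge\sigma^2$. Put $\tau_0=v/(100c)\ge4\sigma^2$.

*Step 1: the error rises over a short range of scales.* The observations $U=(\tilde V_i+\sqrt{\tau_0}G)_i$ carry information at most $100c$. If $\sum_i\operatorname{mmse}(\tilde V_i|F_{\ell^7},U)\le v/2$, we replace $F$ by $(F_{\ell^7},U)$ and are done.

Suppose not. If $|g|^2\le100n$, a measurement at noise $100n\tau_0$ can be simulated from $U$. Also $\mathbf E[gg^\top\mathbf 1_{|g|^2\le100n}]\succeq0.97I$, by symmetry and Markov's inequality. Thus for all $j\le\ell^7$,
$$\psi_j(2\tau_0)\le0.02v,\qquad\psi_j(100n\tau_0)\ge0.48v.\tag{14}$$
By telescoping, we can fix $j<\ell^7$ with
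$$\int_{\tau_0/2}^{400n\tau_0}(\psi_j-\psi_{j+1})\,\frac{d\tau}\tau\le2v\ell^{-6}.\tag{15}$$

*Step 2: correlated noises produce correlated errors.* Let $\tau\ge\tau_0$ and $\rho=\ell^{-2}$. For $a=1,2$, take independent coefficient vectors $g^{(a)}$ and put
$$w_a=g^{(a)}\cdot\tilde V,\qquad y_a=w_a+\sqrt\tau G_a,\qquad e_a=w_a-\mathbf E[w_a|F_j,g^{(a)},y_a].$$
Here $G_1,G_2$ are jointly Gaussian, each standard, with cross-covariance $\rho I$. Let $\hat e_a$ be the conditional mean of $e_a$ given $F_j$ and both measurements.

Taking the sum and the difference, each divided by $\sqrt2$, gives measurements with independent coefficients and independent noises of variances $(1\pm\rho)\tau$. Polarization therefore gives
$$\langle e_1-\hat e_1,e_2-\hat e_2\rangle\ge\tfrac12\big[\psi_{j+1}((1+\rho)\tau)-\psi_j((1-\rho)\tau)\big].$$
Moreover,
$$\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}\succeq\begin{pmatrix}1-2\rho^2&0\\0&1/2\end{pmatrix}.$$
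So the pair can be simulated from measurements with independent noises of variances $(1-2\rho^2)\tau$ and $\tau/2$. Hence
$$\|\hat e_a\|^2\le\psi_j(\tau)-\psi_{j+1}((1-2\rho^2)\tau).$$

Now $\langle e_1,e_2\rangle=\langle e_1-\hat e_1,e_2-\hat e_2\rangle+\langle\hat e_1,\hat e_2\rangle$. Integrate against $d\tau/\tau$ over $[\tau_0,200n\tau_0]$, and use (15) to replace $\psi_{j+1}$ by $\psi_j$. Only boundary terms remain. By (14), the integral is at least
$$0.46\rho v-4\rho^2v-3v\ell^{-6}.$$
The interval has measure at most $2\ell$, and $\langle e_1,e_2\rangle\le v$. By (15), the set where $\psi_j-\psi_{j+1}>v\ell^{-3}$ has measure at most $2\ell^{-3}$. We can therefore fix $\tau\ge\tau_0$ with
$$\langle e_1,e_2\rangle\ge\frac{\rho v}{5\ell},\qquad\psi_j(\tau)-\psi_{j+1}(\tau)\le\frac v{\ell^3}.\tag{16}$$

*Step 3: the correlation comes from linear terms.* Conditionally on $(V,F_j,g^{(1)},g^{(2)})$, expand $e_a$ in Hermite polynomials of $G_a$. This gives
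$$\langle e_1,e_2\rangle=\sum_{k\ge0}\alpha_k\rho^k,\qquad\sum_k|\alpha_k|\le v .$$
The constant term of $e_2$ is odd in $g^{(2)}$, so $\alpha_0=0$. Thus $\alpha_1\ge v/(6\ell)$ by (16).

From now on take $G_1,G_2$ independent. Let $K_a=\operatorname{Cov}(w_a|F_j,g^{(a)},y_a)$. The Jacobian of $e_a$ with respect to $G_a$ is $-K_a/\sqrt\tau$. Gaussian integration by parts therefore gives $\alpha_1=\tau^{-1}\mathbf E\operatorname{tr}(K_1K_2)$.

Write $y_2=\tilde y+\sqrt{\tau/2}\,G_3$, where $\tilde y$ is at noise $\tau/2$ and $G_3$ is an independent standard Gaussian vector. Put $F^*=(F_j,g^{(2)},\tilde y)$ and $K=\mathbf E[K_2|F^*]$. Then
$$\mathbf E\operatorname{tr}(K_1K)\ge\frac{\tau v}{6\ell},\qquad\mathbf E\operatorname{tr}K\le v,\qquad\mathbf E\operatorname{tr}K^2\le2\tau v .$$
The last bound is Bessel's inequality for the part of $e_2$ that is linear in $G_3$.

*Step 4: removing a subspace.* Let $Q$ project onto the eigenvectors of $K$ with eigenvalue above $\tau/(12\ell)$. Its range lies in $H^\perp$, and $\mathbf E\operatorname{tr}Q\le1200c\ell$. The other eigenvalues contribute at most $v/(12\ell)$ to $\alpha_1$. Integrating by parts in $G_1$,
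$$\frac v{12\ell}\le\frac1\tau\mathbf E\operatorname{tr}(K_1QK)=-\frac1{\sqrt\tau}\langle Qe_1,KG_1\rangle\le\sqrt{2v}\,\|Qe_1\| .$$
By (16), replacing $F_j$ by $F^*$ lowers the error in estimating $w_1$ by at most $v\ell^{-3}$. Consequently,
$$\sum_i\operatorname{mmse}(Q\tilde V_i|F^*)\ge\operatorname{mmse}(Qw_1|F^*,g^{(1)},y_1)\ge\frac v{288\ell^2}-\frac v{\ell^3}\ge\frac v{300\ell^2}.$$
Replace $F$ by $F^*$ and add the range of $Q$ to $H$. This gives the required reduction. ∎

### C. Completion of the Proof

We first find a small subspace that depends on $X$. We then replace it by a covariance matrix that can be learned cheaply from noisy copies of $X$ and of the $V_i$. Constants may depend on $\kappa$.

**1) The subspace.** Put $\epsilon=e^{-\ell^3}$. The $V_i$ are independent given $X$, and adding independent terms cannot lower entropy. Since $\epsilon^2\ge e^{-n}$, every subset $B$ satisfies
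$$I\Big(V;\sum_{i\in B}V_i+\epsilon^2G\ \Big|\ X\Big)\le\ell^{-23}.$$
Expand each $1+g_i/\max_j|g_j|$ in binary to $3\ell^3$ places. This shows that, given $g$, a list of $3\ell^3+2$ such noisy subset sums determines $g\cdot V$ to mean square error $O(n^2\epsilon^4)$. By (2),
$$I(V;g\cdot V+\epsilon G\mid g,X)=O(\ell^{-20}).$$
Lemma A.2 provides $\Omega$ and $H$ with
$$I(V;\Omega|X)\le\ell^{-7},\qquad \mathbf E\dim H\le\ell^{-7}.$$
We generate $\Omega$ from $(X,V)$ using separate randomness. Put $\mu_i=\mathbf E[V_i|\Omega]$ and $\Sigma=\epsilon^{-1}P_H+\epsilon I$. Then
$$\|\Sigma^{-1/2}(V_i-\mu_i)\|^2\le401\epsilon.\tag{17}$$

**2) Revealing the relays.** Put
$$s=\ell^{-2},\qquad J=3\ell,\qquad\sigma_t=n^{-3(J+1-t)},\qquad\Gamma_0=n^{-2\kappa-2}I .$$
Note that $401\epsilon\le\sigma_0^2$. We maintain side information $F$, a matrix $\Gamma$ determined by $F$, and a set of *active* relays. Initially $F$ is empty, $\Gamma=\Gamma_0$, and all relays are active. The active set is deterministic at every stage, and the noises of active relays are independent of $(X,F)$.

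At the start of round $t=0,\dots,J$, define for each active relay
$$U_i=V_i+\sigma_t\Gamma^{1/2}G,\qquad c_i=I(V_i;U_i|X,F),$$
and put $c^{(t)}=\sum_{i\text{ active}}c_i$. These stay fixed during the round.

Next append a new copy $X^{(t)}=X+\sqrt sG$ to $F$. Lemma A.1, applied conditionally on the previous $F$, gives
$$I(X;U_i|F)\le2sc_i.\tag{18}$$
By (5), this remains true if we also condition on other $U_j$ of this round, or on later copies of $X$.

In round $J$, append all remaining $U_i$ to $F$ and stop. In earlier rounds, repeat the following operation as long as possible.

> Let $P$ project onto the eigenvectors of $\Gamma^{-1/2}\Sigma\Gamma^{-1/2}$ with eigenvalue at least 1. For active $i$, let $\Pi_i$ project onto the eigenvectors of $\mathbf E[P|F,U_i]$ with eigenvalue above $1/8$. Choose an $i$ with $\mathbf E\operatorname{tr}\Pi_i>c_i/\ell^3$. Append $U_i$ to $F$, make $i$ inactive, and replace $\Gamma$ by $\Gamma^{1/2}(I+\Pi_i)\Gamma^{1/2}$.

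**3) The cost of these operations.** Consider the nonnegative potential
$$\Phi=\mathbf E\big[\log\det(\Gamma+\Sigma)-\log\det\Gamma\big].$$
Its initial value is $\Phi_0=O(\ell^{-4})$. With $B=\Gamma^{-1/2}\Sigma\Gamma^{-1/2}$, one operation lowers $\Phi$ by the expectation of
$$\log\det(I+B)+\log\det(I+\Pi_i)-\log\det(I+B+\Pi_i).$$
This expression increases with $B$, because its gradient is $(I+B)^{-1}-(I+B+\Pi_i)^{-1}\succeq0$. Since $B\succeq P$, it is at least its value at $P$, which is
$$-\log\det\big(I-\tfrac14\Pi_iP\Pi_i\big)\ge\tfrac14\operatorname{tr}(\Pi_iP).$$
So $\Phi$ drops by at least $\frac1{32}\mathbf E\operatorname{tr}\Pi_i$. Summing over all operations in all rounds gives
$$\sum_{i\text{ made inactive}}c_i\le32\ell^3\Phi_0=O(1/\ell),\qquad\mathbf E\log\det\Gamma-\log\det\Gamma_0\le32\Phi_0.\tag{19}$$

**4) The cost of the remaining relays.** Consider the state at the end of round $t<J$, and fix an active relay $i$. Put $p=16\ell$. Draw $\Omega^1,\dots,\Omega^p$ independently from the law of $\Omega$ given $(F,U_i)$. Given $F$, they carry information at most $pI(U_i;\Omega|F)$ about $V_i$.

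Let $P^j$ and $\mu_i^j$ be the corresponding values of $P$ and $\mu_i$. Put $\hat P=p^{-1}\sum_jP^j$, and let $Q$ project onto the eigenvectors of $\hat P$ with eigenvalue above $1/2$. We claim that
$$\mathbf E\operatorname{tr}Q\le\mathbf E\operatorname{tr}\Pi_i+e^{-p/4}\le c_i/\ell^3+n^{-4}.\tag{20}$$
Given $(F,U_i)$, the matrices $D_j=(I-\Pi_i)P^j(I-\Pi_i)$ are independent, lie between $0$ and $I$, and have mean at most $I/8$. As in [22], the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ gives
$$\mathbf E\operatorname{tr}\exp\Big(\sum_jD_j\Big)\le\Big(1+\frac{e-1}8\Big)^p\le e^{p/4}.$$
So the expected fraction of eigenvalues of $\sum_jD_j$ above $p/2$ is at most $e^{-p/4}$. Eigenvalue interlacing and the stopping rule now give (20).

The samples locate $V_i$ accurately outside the range of $Q$. Indeed, $(F,U_i,\Omega^j)$ has the law of $(F,U_i,\Omega)$, and $\Gamma$ has only increased during the round. Since $I-P\preceq\Gamma^{1/2}\Sigma^{-1}\Gamma^{1/2}$, (17) yields
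$$\|(I-P^j)\Gamma^{-1/2}(U_i-\mu_i^j)\|\le2\sigma_t .$$
Let $x^*$ be the minimum-norm minimizer of
$$x\mapsto p^{-1}\sum_j\big|(I-P^j)(x-\Gamma^{-1/2}\mu_i^j)\big|^2 .$$
This function is at least $(x-x^*)^\top(I-\hat P)(x-x^*)$. Evaluate it at $x=\Gamma^{-1/2}U_i$ and use $\|\Gamma^{-1/2}(U_i-V_i)\|\le\sigma_t$. We get
$$\|(I-Q)(\Gamma^{-1/2}V_i-x^*)\|\le4\sigma_t .$$
Also $\|Q\Gamma^{-1/2}V_i\|\le n^{\kappa+1}$.

Now apply (3), given $F$ and the samples, with
$$A=\frac{\Gamma^{-1/2}V_i}{\sigma_{t+1}},\qquad\mu=\frac{(I-Q)x^*}{\sigma_{t+1}},\qquad K=\frac{n^{2\kappa+5}}{\sigma_{t+1}^2}\,Q+n^{-3}(I-Q).$$
By (5), dropping $X$ from the conditioning can only increase $c_i$. So its value in the next round is at most
$$pI(U_i;\Omega|F)+O(\ell^2)\,\mathbf E\operatorname{tr}Q+O(n^{-3}).\tag{21}$$

The active $U_i$ are independent given $(X,F)$. Together with $F$, they are independent of $\Omega$ given $(X,V)$. Hence $\sum_iI(U_i;\Omega|X,F)\le I(V;\Omega|X)$, and (18) gives
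$$\sum_{i\text{ active}}I(U_i;\Omega|F)\le2sc^{(t)}+\ell^{-7}.$$
Summing (21) and using (20), we obtain
$$c^{(t+1)}\le\tfrac12c^{(t)}+O(\ell^{-6}).$$
By (2), $c^{(0)}=O(n\ell^2)$. Therefore $c^{(J)}=O(\ell^{-6})$.

**5) The sum.** Each relay has now been revealed exactly once. Let $U_i$ and $c_i$ refer to the round in which this happened, and let $\mathbf X=(X^{(0)},\dots,X^{(J)})$. By the chain rule, (18), (19) and the bound on $c^{(J)}$,
$$I(X;F|\mathbf X)\le2s\sum_ic_i=o(1).$$
The final $\Gamma$ dominates all earlier ones, so
$$\Big\|\Gamma^{-1/2}\Big(S-\sum_iU_i\Big)\Big\|\le n\sigma_J=n^{-2}.$$
Using (3), $\Gamma\succeq\Gamma_0$ and (19),
$$I(S;S+n^{-\kappa}G|F)\le\mathbf E\log\det(I+n^{2\kappa}\Gamma)+n^{-4}\le32\Phi_0+n^{-2}+n^{-4}=o(1).$$
Thus $I(X;S+n^{-\kappa}G|\mathbf X)=o(1)$, uniformly in $T$ and the relay maps. Finally, $(J+1)/s\le\ell^4$, so $\mathbf X$ can be simulated from $X+\ell^{-2}G$. Lemma V.1 follows from (5). ∎
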